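# On Entropy Production and the Formation of Cell Assemblies in Nonreciprocal Signed Networks

Claude

*Autonomous unpublished manuscript*

Reverberation without inputs is studied in networks whose synapses obey Grossberg's cross-correlational learning law with passive decay. The anatomy is any finite signed directed graph in which no cell has a larger path weight to another cell than to itself. No symmetry is assumed. The total potential is conserved, the signals are of threshold type, and each cell has its own time lag. The coupling is weak on the time scale of the lags and of synaptic decay, by a bound that does not depend on the number of cells. If the thresholds are positive, then for every admissible history and almost every initial pattern the potentials and associational strengths converge. In the limit the firing cells fully sample one another and every other cell that retains potential. The proof rests on expansion of phase volume and uses no Liapunov function. If zero thresholds are allowed, the total variation of almost every solution still grows at most logarithmically in time. Examples show that positivity of the thresholds, the condition on the weights, and weak coupling are each needed.

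**KEY WORDS:** cell assemblies; nonfull sampling; signed directed networks; functional-differential systems; ratio limit theorems; entropy production; Liouville's formula; signal thresholds.

## 1. INTRODUCTION

Grossberg$^{(1)}$ proved that a collection $\mathcal A$ of formal neurons learns without bias a spatial pattern playing on a collection $\mathcal B$, under very general rules for converting potentials into signals. The anatomy in that theorem is special. The sampling is *full*: each cell of $\mathcal A$ reaches every cell of $\mathcal B$, and with the same path weight. If moreover $\mathcal A=\mathcal B$, the network is *completely recurrent*.

The same paper observes that cells which sample nonfully interfere with each other, and that the patterns favored by a network must depend on its geometry. It also contrasts the preference of these networks for patterns of low entropy with the second law of thermodynamics. It leaves open what an irregular network finally does with a pattern. Hebb$^{(2)}$ had proposed that reverberation and learning single out groups of mutually connected cells, or *assemblies*.

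We prove that this happens in weakly coupled networks with loops and positive thresholds, however the cells are interconnected. Full sampling need not be built into such a network. Almost every solution converges to a subnetwork on which it holds, and the cause is an increase of Gibbs entropy.

The networks are

$$\dot x_i=A x_i+\sum_{j}\beta_{ji}B_jz_{ji},\tag{1}$$

$$\dot z_{ji}=-u_jz_{ji}+v_jB_jx_i,\tag{2}$$

where $i,j=1,\dots,n$, $n\ge2$, $u_j>0$, $v_j>0$, and

$$B_j(t)=f_j(x_j(t-\tau_j)),\qquad A=-\sum_{j,k}\beta_{jk}B_jz_{jk}.\tag{3}$$

Here $x_i$ is the potential of cell $i$, and $z_{ji}$ is the associational strength from $j$ to $i$. The signal $B_j$ arrives after a lag $\tau_j\ge0$, a typical rule being $f_j(w)=[w-\Gamma_j]^+$. The path weight $\beta_{ji}$ is positive, negative, or zero according as the axon is excitatory, inhibitory, or absent. The shunting term $A$ preserves the relation $\sum_i x_i=1$, so that $x(t)$ is a *pattern*, that is, a probability vector. These are Eqs. (6) and (7) of Ref. 1 after the inputs have ceased, with path weights inserted and with a particular choice of the functionals.

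The global limit theorems known to us restrict the interconnections in other ways. Grossberg$^{(3)}$ admitted unequal positive weights by compensating for them in the learning law. Cohen and Grossberg$^{(4)}$ and Dong and Hopfield$^{(5)}$ constructed Liapunov functions for symmetric networks, with fixed and with plastic synapses, respectively. Ref. 4 points out that almost all trajectories can oscillate once symmetry is lost. Hirsch$^{(6)}$ treats networks that preserve an order or decompose into cascades. Centorrino, Bullo, and Russo$^{(7)}$ treat Hebbian networks in a contracting regime, where all solutions merge and the initial pattern is forgotten. Wang, Luo, and Gao$^{(8)}$ analyze a related model with linear signals on the complete graph, and list directed and incomplete graphs as open cases. For threshold-linear networks with fixed synapses on a directed graph, Curto, Geneson, and Morrison$^{(9)}$ relate stable equilibria to cliques, but those networks also have stable oscillations.

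Our mechanism can be seen heuristically by ignoring the lags and setting $z_{ji}=f_j(x_j)x_i$. In the coordinates $\log(x_i/x_n)$, the resulting vector field has divergence

$$\sum_{i,j}(\beta_{jj}-\beta_{ji})\,x_ix_j\,(f_j^2)'(x_j).\tag{4}$$

If $\beta_{ji}\le\beta_{jj}$, this is nonnegative, and it vanishes only where the firing cells sample the pattern fully. Nonfull sampling thus produces entropy. But the velocities are bounded, so the entropy of an ensemble of solutions can grow only like $\log t$. Most solutions must therefore spend most of their time near fully sampled patterns.

Phase volume in logarithmic coordinates is a classical tool for replicator equations.$^{(10,11)}$ Cheung and Piliouras$^{(12)}$ compared exponential growth of volume with the polynomial room available, and showed that a dense set of orbits of certain game dynamics must leave a region of expansion. We borrow that comparison. Positive divergence also underlies Rantzer's criterion for almost global stability,$^{(13)}$ and our Proposition 1 is in the spirit of the known reductions of equations with small delays.$^{(14)}$

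Two further steps are needed. First, Eq. (4) vanishes on the very set that the solutions approach, so it is not enough that the effects of lags and synaptic memory be small. We bound them by a fraction of the entropy production itself. Second, time averages do not give convergence, and with zero thresholds convergence is false. We obtain it from a second volume estimate, made on the faces of the simplex, which prevents cells from lingering at their thresholds.

## 2. MAIN THEOREM

The strength of the coupling is measured by the dimensionless number

$$\epsilon=\max_{j,i}\frac{|\beta_{ji}|v_j}{u_j}\cdot\max_j\max(\tau_j,u_j^{-1}).\tag{5}$$

Replace $z_{ji}$ by $u_jz_{ji}/v_j$ and $\beta_{ji}$ by $v_j\beta_{ji}/u_j$, and take the second factor in Eq. (5) as the unit of time. We may then assume, and do assume throughout, that

$$v_j=u_j\ge1,\qquad 0\le\tau_j\le1,\qquad|\beta_{ji}|\le\epsilon.\tag{6}$$

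The initial data consist of a pattern $\theta$ and a *history* $(\psi,r^0)$:

$$x_i(t)=\frac{\theta_i\psi_i(t)}{\sum_k\theta_k\psi_k(t)}\quad(-1\le t\le0),\qquad z_{ji}(0)=\theta_ir^0_{ji}.\tag{7}$$

The history is *admissible* if the $\psi_i$ are positive, continuous, and piecewise $C^1$, and

$$\psi_i(0)=1,\qquad|\dot\psi_i|\le4\epsilon\psi_i,\qquad0\le r^0_{ji}\le2.\tag{8}$$

For example, let $\psi_i\equiv1$ and let $r^0_{ji}$ be independent of $i$. Then the network has been holding the pattern $\theta$, and the synapses of each cell are either blank or encode $\theta$.

### 2.1. Theorem 1

*There is an absolute constant $c>0$ with the following property. Consider Eqs. (1)–(3), normalized by Eq. (6), with any fixed admissible history. Suppose that:*

1. *There are thresholds $\Gamma_j\in[0,1)$ and a number $\gamma\in(0,1]$ such that $f_j=0$ on $[0,\Gamma_j]$ and*
$$\gamma(w'-w)\le f_j(w')-f_j(w)\le w'-w\qquad(\Gamma_j\le w\le w'\le1).\tag{9}$$
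2. *$\beta_{ji}\le\beta_{jj}$ for all $i$ and $j$.*
3. *$\epsilon\le c\gamma$.*
4. *All $\Gamma_j$ are positive.*

*Then for all $\theta$ in an open set of positive patterns of full Lebesgue measure, $x(t)$ converges exponentially to a pattern $Q$, and $z_{ji}(t)\to f_j(Q_j)Q_i$. No $Q_j$ equals $\Gamma_j$. The sets $\mathcal A=\{j:Q_j>\Gamma_j\}$ and $\mathcal B=\{i:Q_i>0\}$ satisfy*

$$\mathcal A\subset\mathcal B=\{i:\ \beta_{ji}=\beta_{jj}\ \text{for all } j\in\mathcal A\}.\tag{10}$$

*In particular, for $j\in\mathcal A$ the ratios $y_{ji}=z_{ji}/\sum_kz_{jk}$ have the limits $P_{ji}=Q_i$.*

If there are no lags, Fubini's theorem gives the conclusion for almost every initial point with $\sum_ix_i=1$ and $0\le z_{ji}\le2x_i$. The theorem does not cover inputs that never cease, lags that depend on the receiving cell, or the gated decay law in Eq. (4) of Ref. 1.

Conditions 1–3 are assumed through Section 5. Condition 4 is first used in Section 4. The letter $C$ denotes absolute constants, and $\lambda=1/20$. Finitely many times we require a quantity $C\epsilon$ to be less than a given absolute constant, or less than $\gamma/4$. These requirements determine $c$.

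Put $z_{ji}=x_ir_{ji}$. Equations (1)–(3) become

$$\dot x_i=x_i\varphi_i,\qquad\varphi_i=g_i-\sum_kx_kg_k,\qquad g_i=\sum_j\beta_{ji}B_jr_{ji},\tag{11}$$

$$\dot r_{ji}=u_j(B_j-r_{ji})-\varphi_ir_{ji},\qquad r_{ji}(0)=r^0_{ji}.\tag{12}$$

For $-1\le t<0$, the first two equations in (11) hold with $g_i=\dot\psi_i/\psi_i$. We use Eqs. (11) and (12) for all patterns $\theta$, including those with zero coordinates.

Let $\mathcal P_K$ be the face consisting of the patterns with support $K$. Each face is invariant. Let $\mu_K$ be Lebesgue measure on $\mathcal P_K$ in the *logarithmic coordinates* $\log(x_i/x_{i_0})$, $i\in K\setminus\{i_0\}$. It does not depend on the base index $i_0\in K$. For the face of all positive patterns we write $\mu$.

When two solutions $x$ and $\tilde x$ with the same history are compared, the prefix $\delta$ denotes a difference, as in $\delta x_i=\tilde x_i-x_i$, and we put $d=\sum_i|\delta x_i|$.

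### 2.2. Proposition 1

*The solutions exist for all $t\ge0$, and*

$$0\le r_{ji}\le2,\qquad B_j\le\min(1,2x_j),\qquad|g_i|\le4\epsilon,\qquad|\varphi_i|\le8\epsilon.\tag{13}$$

*Any two solutions satisfy*

$$|\delta\varphi_i|\le C\epsilon d\quad(t\ge-1),\qquad|\delta r_{ji}|+\sum_k|\delta B_k|\le Cd\quad(t\ge0).\tag{14}$$

*For all $s,t\ge-1$,*

$$x_i(s)\le e^{\lambda|t-s|}x_i(t),\qquad d(s)\le e^{\lambda|t-s|}d(t).\tag{15}$$

*For each $t$, the map $\theta\mapsto x(t)$ is a bijection of every face onto itself.*

Thus $x(t)$ determines the whole solution. In particular, $\varphi_i(t)$ is a Lipschitz function of $x(t)$, and Eq. (11) is a nonautonomous ordinary differential equation on the simplex.

**2.2.1. Proof.** As long as all $|\varphi_i|\le1/4$, we have $B_j(t)\le x_j(t-\tau_j)\le\min(1,2x_j(t))$, and Eq. (12) keeps $r_{ji}$ in $[0,2]$. Hence $|g_i|\le4\epsilon$ and $|\varphi_i|\le8\epsilon<1/4$. This proves Eq. (13) and global existence.

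Let $p=\max_i|\delta\varphi_i|$. Define $F^*(t)=\sup_{-1\le s\le t}e^{-(t-s)/4}F(s)$ and $M=d^*+p^*$. Since $\sum_i|\delta\dot x_i|\le8\epsilon d+p$,

$$\sum_j|\delta B_j(t)|\le d(t)+\int_{t-1}^t(8\epsilon d+p)\le CM(t).$$

Moreover,

$$\delta\dot r_{ji}=-(u_j+\varphi_i)\,\delta r_{ji}+u_j\,\delta B_j-\tilde r_{ji}\,\delta\varphi_i,\qquad\delta r_{ji}(0)=0.\tag{16}$$

Since $M(s)\le e^{(t-s)/4}M(t)$ for $s\le t$, this gives

$$|\delta r_{ji}(t)|\le C\int_0^tu_je^{-(u_j-1/4)(t-s)}M(s)\,ds\le CM(t).$$

Therefore $p\le C\epsilon M$ for $t\ge0$. For $t<0$ we have $p\le4\epsilon d$. It follows that $p^*\le C\epsilon(d^*+p^*)$, whence $p^*\le C\epsilon d^*$ and $|\dot d|\le C\epsilon d^*$. For $s\le t$ we obtain

$$d(s)\le d(t)+C\epsilon\, e^{(t-s)/4}d^*(t),$$

so that $d^*\le2d$. Equation (14) follows. So does $|\dot d|\le C\epsilon d$, and with it Eq. (15).

By Eq. (15), the map $\theta\mapsto x(t)$ is continuous and injective. In logarithmic coordinates on a face it moves all points by a bounded distance. It is therefore surjective, by Brouwer's fixed-point theorem. ∎

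We next separate the effect of nonfull sampling from that of memory. Define

$$\Delta_{ji}=\beta_{jj}-\beta_{ji},\qquad m_j=\sum_i\Delta_{ji}x_i,\qquad b_j=f_j(x_j),\qquad q=\sum_jm_jx_jb_j,\tag{17}$$

with all potentials evaluated at time $t$. Both $\Delta_{ji}$ and $m_j$ lie in $[0,2\epsilon]$. We call $q$ the *sampling defect*. It vanishes if and only if $\beta_{ji}=\beta_{jj}$ whenever $x_j>\Gamma_j$ and $x_i>0$. Let $D=\sum_i|\dot x_i|=\sum_ix_i|\varphi_i|$.

For a measurable function $F$ with $0\le F\le1$, put

$$\langle F\rangle(t)=e^{-t/2}+\int_0^te^{-(t-s)/2}F(s)\,ds\le2.\tag{18}$$

If $F$ is also defined on $[-1,0]$, then $\int_{-1}^te^{-(t-s)/2}F\,ds\le\langle F\rangle(t)$. The derivative of $\langle F\rangle$ is $F-\frac12\langle F\rangle$. Hence, for $P\ge0$ and $0\le s\le t$,

$$F\le P+\tfrac14\langle F\rangle\quad\text{implies}\quad\int_s^t(F+\langle F\rangle)\le6\int_s^tP+5\langle F\rangle(s).\tag{19}$$

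By Eq. (12), $r_{ji}=\rho_j+w_{ji}$, where

$$\rho_j=\int_0^tu_je^{-u_j(t-s)}B_j\,ds,\qquad w_{ji}=e^{-u_jt}r^0_{ji}-\int_0^te^{-u_j(t-s)}\varphi_ir_{ji}\,ds.\tag{20}$$

Set

$$S_j=B_j\rho_j,\qquad\ell_i=\sum_j\Delta_{ji}S_j,\qquad h=\sum_ix_i\ell_i,\qquad a_i=\sum_j\beta_{ji}B_jw_{ji}.\tag{21}$$

The first three quantities are nonnegative. Since $g_i$ differs from $G_i=a_i-\ell_i$ by a term independent of $i$,

$$\varphi_i=G_i-\sum_kx_kG_k=h-\ell_i+a_i-\sum_kx_ka_k.\tag{22}$$

### 2.3. Proposition 2

*Every solution satisfies, for $0\le s\le t$,*

$$D\le4q+C\epsilon\langle D\rangle,\tag{23}$$

$$\int_s^t(D+\langle D\rangle+h)\le C\int_s^tq+C\langle D\rangle(s),\tag{24}$$

$$-1-2\int_s^t\ell_i\ \le\ \int_s^t\varphi_i\ \le\ 1+2\int_s^th-\tfrac12\int_s^t\ell_i.\tag{25}$$

**2.3.1. Proof.** Let $W_i(t)=e^{-t}+\int_0^te^{-3(t-s)/4}|\varphi_i(s)|\,ds$. By Eqs. (13), (15), and (20),

$$|w_{ji}|\le2W_i,\qquad|a_i|\le4\epsilon W_i,\qquad W_i\le\langle|\varphi_i|\rangle,\qquad\sum_ix_iW_i\le\langle D\rangle.\tag{26}$$

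Equation (22) now gives

$$D\le2h+8\epsilon\langle D\rangle,\qquad|\varphi_i-h+\ell_i|\le4\epsilon\big(\langle|\varphi_i|\rangle+\langle D\rangle\big).$$

Apply Eq. (19) first to $D$ and then to $|\varphi_i|$. The integrals of $\langle D\rangle$ and $\langle|\varphi_i|\rangle$ over $[s,t]$ are found to be at most $C+C\int_s^t(h+\ell_i)$. Consequently

$$\int_s^t|\varphi_i-h+\ell_i|\le1+\tfrac12\int_s^t(h+\ell_i),$$

which implies Eq. (25).

For any Lipschitz function $\xi$, Fubini's theorem and Eq. (6) yield

$$|\xi(t-\tau_j)-\xi(t)|+\int_0^tu_je^{-u_j(t-s)}|\xi(s-\tau_j)-\xi(t)|\,ds\le C\int_{-1}^te^{-(t-s)}|\dot\xi(s)|\,ds.\tag{27}$$

Take $\xi=x_j$, and put $V_j(t)=e^{-t}x_j(t)+\int_{-1}^te^{-(t-s)}|\dot x_j(s)|\,ds$. Then

$$|B_j-b_j|+|\rho_j-b_j|\le CV_j,\qquad\sum_jV_j\le2\langle D\rangle.\tag{28}$$

Since $B_j\le2x_j$, it follows that $h=\sum_jm_jB_j\rho_j\le2q+C\epsilon\langle D\rangle$. This proves Eq. (23), and Eq. (19) then gives Eq. (24). ∎

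## 3. ENTROPY PRODUCTION

This section gives the rigorous form of Eq. (4). The thresholds may vanish.

### 3.1. Theorem 2

*Assume conditions 1–3 of Theorem 1, and fix an admissible history. Let $|K|\ge2$ and $0\le s\le t$. The map $x(s)\mapsto x(t)$ of $\mathcal P_K$ is bi-Lipschitz in logarithmic coordinates, and its Jacobian is almost everywhere at least*

$$\exp\Big(\frac\gamma4\int_s^tq-1\Big).\tag{29}$$

*Consequently, for almost every positive pattern $\theta$,*

$$\limsup_{T\to\infty}\frac1{\log T}\int_0^Tq\le\frac{4(n-1)}\gamma,\qquad\limsup_{T\to\infty}\frac1{\log T}\int_0^T\sum_i|\dot x_i|\le\frac{Cn}\gamma.\tag{30}$$

**3.1.1. Proof.** Cells outside $K$ send no signals, so we restrict all indices to $K$. Fix $t$ and write $x_k(t)=e^{Y_k}/\sum_le^{Y_l}$. By Proposition 1, every quantity at every time is a function of $Y$. Let $\partial_k=\partial/\partial Y_k$. Omitted time arguments equal $t$. Then $\sum_k\partial_k=0$ and

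$$\partial_kx_j=x_j(\mathbf 1_{jk}-x_k),$$

where $\mathbf 1_{jk}$ is the Kronecker symbol. Let $\Omega(t)$ be the matrix $(\partial_k\varphi_i(t))$. It annihilates constant vectors, so its trace is the divergence of Eq. (11) in logarithmic coordinates.

In those coordinates the vector field is bounded and uniformly Lipschitz. For such fields the flow is bi-Lipschitz, and Liouville's formula holds:$^{(15)}$ the Jacobian equals $\exp\int_s^t\operatorname{tr}\Omega$ almost everywhere. All functions differentiated below are Lipschitz, and the flow preserves null sets. The chain rule and differentiation under the integral sign are therefore valid for almost all $(t,\theta)$, even though $f_j$ has corners.

For a matrix $P$ define

$$\|P\|_t=\sum_k|P_{kk}|+\sum_{i,k}x_i(t)|P_{ik}|.$$

If $|P_{ik}|\le\alpha_ix_k(t)$, then $\|P\|_t\le2\sum_ix_i(t)\alpha_i$. Put $N(t)=\|\Omega(t)\|_t$.

*Step 1: dependence of the past on the present.* Since $\sum_j|\partial_kx_j|\le2x_k$, Eqs. (14) and (15) give, for $s\le t$,

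$$|\partial_k\varphi_i(s)|\le C\epsilon\, e^{\lambda(t-s)}x_k,\qquad|\partial_kr_{ji}(s)|+\sum_l|\partial_kB_l(s)|\le Ce^{\lambda(t-s)}x_k.\tag{31}$$

In particular $N+D\le C\epsilon\le1$, and we may define $R=\langle N+D\rangle$. Note that $R\ge\langle D\rangle$. From $\log x_l(s)=\log x_l(t)-\int_s^t\varphi_l$ we find

$$|\partial_k\log x_l(s)-\mathbf 1_{lk}|\le Ce^{\lambda(t-s)}x_k.$$

The chain rule reads $\partial_k\varphi_i(s)=\sum_l\Omega_{il}(s)\,\partial_k\log x_l(s)$. With Eq. (15), it gives

$$\|\partial\varphi(s)\|_t\le Ce^{2\lambda(t-s)}N(s).\tag{32}$$

Finally, $\partial_k\dot x_j(s)=x_j(s)[\partial_k\varphi_j(s)+\varphi_j(s)\,\partial_k\log x_j(s)]$, so

$$\sum_{j,k}|\partial_k\dot x_j(s)|\le Ce^{3\lambda(t-s)}(N+D)(s).\tag{33}$$

*Step 2: the memory term.* Differentiate Eqs. (20) and (21), and use Eqs. (26) and (31). This yields

$$|\partial_ka_i|\le C\epsilon\Big(W_ix_k+\int_0^te^{-(t-s)}|\partial_k\varphi_i(s)|\,ds\Big).$$

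By Eqs. (26) and (32),

$$\|\partial a\|_t\le C\epsilon R.\tag{34}$$

*Step 3: the sampling term.* Write $\partial_kS_j=\kappa_j\,\partial_kx_j(t)+E_{jk}$, where

$$\kappa_j=\rho_jf_j'(x_j(t-\tau_j))+B_j\int_0^tu_je^{-u_j(t-s)}f_j'(x_j(s-\tau_j))\,ds\ \ge0.$$

The remainder $E_{jk}$ comes from replacing the lagged values of $\partial_kx_j$ by its present value. Equation (27) with $\xi=\partial_kx_j$, together with Eq. (33), gives $\sum_{j,k}|E_{jk}|\le CR$. By Eq. (34), the matrix $\partial G=\partial a-\partial\ell$ therefore differs by at most $C\epsilon R$ in norm from the matrix with $(i,k)$ entry

$$\sum_j\Delta_{ji}\kappa_jx_j(x_k-\mathbf 1_{jk}).$$

Because $\Delta_{kk}=0$, this matrix has nonnegative diagonal entries. Its trace is $\kappa=\sum_jm_jx_j\kappa_j$, and its norm is at most $3\kappa$.

By Eq. (22),

$$\Omega_{ik}=\partial_kG_i-\sum_lx_l\,\partial_kG_l-x_k\varphi_k.$$

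Each of the last two terms is independent of $i$ and sums to zero over $k$. Hence $\operatorname{tr}\Omega=\operatorname{tr}\partial G$ and $N\le3\|\partial G\|_t+2D$. We conclude that

$$\operatorname{tr}\Omega\ge\kappa-C\epsilon R,\qquad N\le9\kappa+2D+C\epsilon R.\tag{35}$$

*Step 4: comparison with the defect.* We claim that

$$\tfrac12\gamma b_j-CV_j\le\kappa_j\le2b_j+CV_j.$$

The upper bound follows from $\kappa_j\le\rho_j+B_j$ and Eq. (28). For the lower bound there are three cases.

- If $t<1$, then $b_j\le x_j\le eV_j$.
- If $t\ge1$ and $x_j\le\Gamma_j$ somewhere in $[t-2,t]$, then $b_j\le\int_{t-2}^t|\dot x_j|\le e^2V_j$.
- Otherwise $f_j'(x_j(s-\tau_j))\ge\gamma$ for almost all $s\in[t-1,t]$. Then $\kappa_j\ge\gamma(1-e^{-1})B_j$, and Eq. (28) applies.

Multiplying by $m_jx_j$ and summing gives

$$\tfrac12\gamma q-C\epsilon R\le\kappa\le2q+C\epsilon R.\tag{36}$$

Equations (23), (35), and (36) show that $N+D\le Cq+\frac14R$. By Eq. (19), $\int_s^tR\le C\int_s^tq+C$. Therefore

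$$\int_s^t\operatorname{tr}\Omega\ge\big(\tfrac12\gamma-C\epsilon\big)\int_s^tq-C\epsilon\ge\frac\gamma4\int_s^tq-1,$$

which proves Eq. (29).

*Step 5: the available volume.* Let $\mathcal U$ be a compact set of positive patterns. Since $|\varphi_i|\le8\epsilon$, its image at time $T\ge1$ lies in a cube of side $O(T)$ in logarithmic coordinates. Equation (29) and a change of variables give

$$\int_{\mathcal U}\exp\Big(\frac\gamma4\int_0^Tq\Big)\,d\mu(\theta)\le C_{\mathcal U}\,T^{n-1}.\tag{37}$$

For $\alpha>n-1$, the part of $\mathcal U$ on which $\frac\gamma4\int_0^Tq>\alpha\log T$ thus has measure $O(T^{n-1-\alpha})$. The Borel–Cantelli lemma along $T=2,4,8,\dots$ and the monotonicity of the integral in $T$ give the first inequality in Eq. (30). Equation (24) gives the second. ∎

## 4. PROOF OF THEOREM 1

Now let $\Gamma=\min_j\Gamma_j>0$. Constants denoted by $C'$ may depend on the network. We first show that a solution is captured if its defect and its recent motion are small while no cell is near threshold.

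### 4.1. Proposition 3

*There is an $\eta_0>0$, depending on the network, with the following property. Let $\theta$ be positive. Suppose that for some $s\ge2$ and $0<\eta\le\eta_0$,*

$$\min_j|x_j(s)-\Gamma_j|>\eta\qquad\text{and}\qquad q(s)+\langle D\rangle(s)<\eta^5.\tag{38}$$

*Then the solution has all the properties asserted in Theorem 1, with $\mathcal A=\{j:x_j(s)>\Gamma_j\}$.*

**4.1.1. Proof.** With this $\mathcal A$, let $\mathcal B$ be the set on the right of Eq. (10), and put $\xi=\sum_{i\notin\mathcal B}x_i$. Each $i\notin\mathcal B$ has $\Delta_{ji}>0$ for some $j\in\mathcal A$, and $x_jb_j\ge\Gamma\gamma\eta$ at time $s$ for all $j\in\mathcal A$. Hence $\xi(s)\le C'q(s)/\eta\le C'\eta^4$. Also $\int_{s-2}^sD\le e\langle D\rangle(s)<\eta/2$.

Let $[s,t_*)$ be the maximal interval on which $\int_s^t(D+h)<\eta/2$. On $[s-2,t_*)$, every potential stays on one side of its threshold, at distance at least $\eta/2$. On $[s,t_*)$ we therefore have $b_j=B_j=0$ for $j\notin\mathcal A$. For $j\in\mathcal A$ we have $B_j\ge\gamma\eta/2$ and $\rho_j\ge\gamma\eta/4$. Consequently

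$$q\le\xi,\qquad\ell_i=0\quad(i\in\mathcal B),\qquad\ell_i\ge2\eta^2/C'\quad(i\notin\mathcal B).$$

By Eq. (25),

$$\xi(t)\le C\xi(s)\exp[-\eta^2(t-s)/C'].\tag{39}$$

Thus $\int_s^tq\le C'\eta^2$. By Eq. (24), $\int_s^t(D+h)\le C'\eta^2$, which is less than $\eta/4$ if $\eta_0$ is small. It follows that $t_*=\infty$.

By Eq. (39), $q$ decays exponentially. By Eq. (23), the derivative of $\langle D\rangle$ is at most $4q-\frac14\langle D\rangle$, so $\langle D\rangle$ and $D$ decay exponentially as well. Hence $x(t)$ converges exponentially to a pattern $Q$. Each $Q_j$ lies strictly on the same side of $\Gamma_j$ as $x_j(s)$.

For $i\notin\mathcal B$, Eq. (39) gives $Q_i=0$. For $i\in\mathcal B$, the left inequality in Eq. (25) gives $Q_i\ge x_i(s)/e>0$. Thus $\mathcal B$ is the support of $Q$, and it contains $\mathcal A$. The limits of the $z_{ji}$ follow from Eq. (2). ∎

We shall also need to delete cells whose potentials have become extremely small. The next result shows that the error so introduced is amplified according to the accumulated defect, and not according to the elapsed time.

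### 4.2. Proposition 4

*For any two solutions $x$ and $\tilde x$, and $0\le s\le t$,*

$$d(t)\le Cd(s)\exp\Big[C\int_s^t\big(\Gamma^{-1}q+d\big)\Big],\tag{40}$$

*where $q$ is the defect of $x$.*

**4.2.1. Proof.** By Eq. (15), we may assume that $d>0$. Put

$$\chi=\sum_lx_l\,\delta\varphi_l,\qquad\nu_i=\delta\varphi_i-\chi=\delta g_i-\sum_lx_l\,\delta g_l,\qquad F=d^{-1}\sum_ix_i|\nu_i|.$$

By Eq. (14), $|\chi|\le d$ and $|\nu_i|\le d$, so $F\le1$. In Eq. (16) substitute

$$\tilde r_{ji}\,\delta\varphi_i=\chi\rho_j+\tilde r_{ji}\nu_i+\chi(w_{ji}+\delta r_{ji}),$$

and integrate against the kernel $e^{-u_j(t-\sigma)}$. We obtain $\delta r_{ji}=\pi_j+\pi_{ji}$, where

$$\pi_j=\int_0^te^{-u_j(t-\sigma)}(u_j\,\delta B_j-\chi\rho_j)\,d\sigma$$

is independent of $i$ and satisfies $|\pi_j|\le Cd$, while

$$|\pi_{ji}|\le\Pi_i:=C\int_0^te^{-(t-\sigma)}\big[|\nu_i|+d\,(|\varphi_i|+W_i+d)\big](\sigma)\,d\sigma.$$

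Equations (15) and (26), and the inequality $\langle D\rangle(\sigma)\le e^{(t-\sigma)/2}\langle D\rangle(t)$, give

$$\sum_ix_i\Pi_i\le Cd\,\big(\langle F\rangle+\langle D\rangle+d\big).$$

Let $U_j=\rho_j\,\delta B_j+\tilde B_j\pi_j$. Then

$$\delta g_i=\sum_j\beta_{jj}U_j-\sum_j\Delta_{ji}U_j+\sum_j\beta_{ji}\big(w_{ji}\,\delta B_j+\tilde B_j\pi_{ji}\big).$$

The first sum does not contribute to $\nu_i$. Hence

$$Fd\le2\sum_jm_j|U_j|+C\epsilon\sum_ix_i(W_id+\Pi_i).$$

By Eqs. (14) and (28), $|U_j|\le Cd\,(b_j+V_j+|\delta B_j|)$. Also $\sum_jm_jb_j\le q/\Gamma$, because $b_j>0$ implies $x_j>\Gamma$. Altogether,

$$F\le C\big(\Gamma^{-1}q+\langle D\rangle+d\big)+\tfrac14\langle F\rangle.$$

Equations (19) and (24) now yield

$$\int_s^t(F+h)\le C+C\int_s^t\big(\Gamma^{-1}q+d\big).\tag{41}$$

Define $\hat x_i(t)=\tilde x_i(t)\exp(-\int_s^t\chi)$ and $\hat d=\sum_i|\hat x_i-x_i|$. Then $\hat d(s)=d(s)$. Since $\tilde x$ is the normalization of $\hat x$, we have $d\le2\hat d$. Furthermore,

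$$(\hat x_i-x_i)^{\textstyle\cdot}=\varphi_i(\hat x_i-x_i)+\hat x_i\nu_i,\qquad\sum_i\hat x_i|\nu_i|\le(2F+d)\,\hat d.$$

By Eq. (25), $\exp\int_\sigma^t\varphi_i\le\exp(1+2\int_\sigma^th)$. Variation of constants shows that $Z(t)=\hat d(t)\exp(-2\int_s^th)$ satisfies

$$Z(t)\le e\,d(s)+e\int_s^t(2F+d)Z.$$

Gronwall's inequality and Eq. (41) prove Eq. (40). ∎

### 4.3. Completion of the Proof

The positive patterns for which Eq. (38) holds, for some $s\ge2$ and $\eta\le\eta_0$, form an open set. Let $\mathcal U$ be a compact set of positive patterns, and let $\mathcal N$ be the part of $\mathcal U$ outside this open set. By Proposition 3, it suffices to prove that $\mu(\mathcal N)=0$. Constants $C'$ may now depend on $\mathcal U$.

Let $T$ be large and put $L=\log T$. Let $\mathcal G$ be the set of $\theta\in\mathcal U$ with $\int_0^Tq\le L^{3/2}$. By Eq. (37), $\mu(\mathcal U\setminus\mathcal G)\to0$ as $T\to\infty$. For $\theta\in\mathcal G$, Eq. (24) gives

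$$\int_0^T(q+h+\langle D\rangle)\le CL^{3/2}.\tag{42}$$

By Eq. (25), a potential that is at most $e^{-2L^2}$ at some time in $[0,T]$ then remains below $e^{-L^2}$ until time $T$.

Define $t_k=T^{(20n)^{k-n}}$ for $k=0,\dots,n$. For $\theta\in\mathcal G$ let

$$K_k=\{i:\ x_i>e^{-2L^2}\ \text{throughout }[0,t_k]\}.$$

These $n+1$ sets decrease with $k$. They are nonempty, since some $x_i(T)\ge1/n$. Hence two consecutive sets coincide. Fix $k<n$ and a nonempty set $K$, and let

$$\mathcal E=\{\theta\in\mathcal N\cap\mathcal G:\ K_k=K_{k+1}=K\}.$$

There are at most $n2^n$ such sets, and they cover $\mathcal N\cap\mathcal G$. It remains to show that $\mu(\mathcal E)\to0$ as $T\to\infty$.

Write $s_0=t_k$, $s_1=t_{k+1}$, and $\eta=s_1^{-1/10}$, so that $s_0^n=s_1^{1/20}$. For $s\in[s_0,s_1]$, let $\mathcal E_s$ be the set of $\theta\in\mathcal E$ such that $|x_j(s)-\Gamma_j|\le\eta$ for some $j$. We claim that

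$$\mu(\mathcal E_s)\le C'\eta L^{2n}s_0^n=C'L^{2n}s_1^{-1/20}.\tag{43}$$

Given $\theta\in\mathcal E_s$, restrict $x(s_0)$ to $K$ and normalize it. By Proposition 1, there is a solution $\tilde x$ in $\mathcal P_K$ with this value at time $s_0$. We have $d(s_0)\le2ne^{-L^2}$. As long as $d\le1/T$ and $t\le T$, Proposition 4 gives

$$d(t)\le C'\exp(-L^2+C'L^{3/2})\le e^{-L^2/2}<1/T.$$

By continuity, this bound holds throughout $[s_0,T]$. Integrating Eq. (14), we get $|\log\tilde x_i(s)-\log x_i(s)|\le1$ for $i\in K$. Therefore $\tilde x(s)$ belongs to

$$\mathcal Z=\{X\in\mathcal P_K:\ X_i\ge e^{-3L^2}\text{ for all }i\in K,\ \text{and }|X_j-\Gamma_j|\le2\eta\text{ for some }j\}.$$

Since $0<\Gamma_j<1$ and $\eta$ is small, such a $j$ lies in $K$, and $\mathcal Z$ is empty if $|K|=1$. Otherwise, for each $j\in K$ use logarithmic coordinates with a base index different from $j$. All coordinates of a point of $\mathcal Z$ lie in $[-3L^2,3L^2]$. When the others are fixed, the $j$th coordinate differs from $\log[X_j/(1-X_j)]$ by a constant. The condition $|X_j-\Gamma_j|\le2\eta$ thus confines it to an interval of length $C'\eta$. Hence $\mu_K(\mathcal Z)\le C'\eta L^{2n}$.

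By Theorem 2 on the face $\mathcal P_K$, the point $\tilde x(s_0)$ lies in a set, independent of $\theta$, of measure at most $e\,\mu_K(\mathcal Z)$. Now take logarithmic coordinates for $x(s_0)$ with a base index in $K$. Those indexed by $K$ are the coordinates of $\tilde x(s_0)$. The others are bounded by $C's_0$, by Eq. (13). Hence $x(s_0)$ lies in a set of $\mu$-measure at most $C'\eta L^{2n}s_0^n$. A second application of Theorem 2, to the positive patterns and the interval $[0,s_0]$, proves Eq. (43).

Finally, let $\theta\in\mathcal E$. Equation (38) fails at every $s\in[s_0,s_1]$. So at each such time either $\theta\in\mathcal E_s$ or $q(s)+\langle D\rangle(s)\ge s_1^{-1/2}$. By Eq. (42), the second alternative occupies a set of times of length at most $CL^{3/2}s_1^{1/2}\le\frac12(s_1-s_0)$. Fubini's theorem gives

$$\mu(\mathcal E)\le2\sup_s\mu(\mathcal E_s)\le C'L^{2n}s_1^{-1/20}.$$

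Since $s_1$ is a fixed positive power of $T$, the right side tends to zero. This proves Theorem 1. ∎

## 5. CELL ASSEMBLIES AND PATTERNS OF MINIMAL ENTROPY

If $\sum_j\Gamma_j<1$, every pattern has a cell above threshold, so $\mathcal A$ is not empty. The following two results are then read off from Eq. (10).

### 5.1. Corollary 1 (Cell Assemblies)

*Let any directed graph with a loop at each vertex be given. Let $\beta_{ji}=\beta_j>0$ if there is an edge from $j$ to $i$, and $\beta_{ji}\le0$ otherwise. Assume conditions 1, 3, and 4 of Theorem 1, and let $\sum_j\Gamma_j<1$. Then for every admissible history and almost every $\theta$, the set of firing cells is eventually a fixed nonempty set $\mathcal A$, any two of whose cells are joined in both directions. A cell retains positive potential if and only if it receives an edge from every cell of $\mathcal A$. All cells of $\mathcal A$ encode the same limiting pattern $Q$.*

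Thus the firing cells form a completely recurrent network, whatever directed cycles the graph contains.

### 5.2. Corollary 2 (Minimal Entropy)

*In addition to the hypotheses of Theorem 1, let $\beta_{ji}<\beta_{jj}$ for all $i\ne j$, and let $\sum_j\Gamma_j<1$. Then for almost every $\theta$ the limit $Q$ is concentrated on a single cell.*

This bears on the contrast with the second law drawn in Ref. 1. By Eq. (29), the Gibbs entropy of an ensemble of solutions, taken relative to $\mu$, increases up to a bounded error. The Shannon entropy of almost every individual pattern nevertheless tends to zero, and the first fact is what forces the second.

The list of limiting configurations in Eq. (10) cannot be shortened. Let $Q$ be any pattern with no coordinate at threshold whose sets $\mathcal A$ and $\mathcal B$ satisfy Eq. (10). Take $\psi_i\equiv1$ and $r^0_{ji}=0$. The solution with $\theta=Q$ has $x\equiv Q$ and $q\equiv D\equiv0$, so it satisfies Eq. (38) for small $\eta$ and large $s$. By continuity and Proposition 3, all positive patterns near $Q$ lead to the same sets $\mathcal A$ and $\mathcal B$.

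## 6. NETWORKS THAT VIOLATE THE HYPOTHESES

None of conditions 2, 3, and 4 can be omitted from Theorem 1. Take $n=3$ with indices modulo 3, $\tau_j=0$, $u_j=v_j=1$, and $f_j(w)=[w-\Gamma]^+$ with $0\le\Gamma<1/3$. Let

$$(\beta_{jj},\ \beta_{j,j+1},\ \beta_{j,j-1})=(\alpha_0,\alpha_1,\alpha_2).$$

Equations (11) and (12) have the uniform equilibrium $x_i=1/3$, $r_{ji}=b$, where $b=\frac13-\Gamma$. Let $\omega$ be a primitive cube root of unity. Consider a perturbation $x_i=(1+\xi_i)/3$, proportional to $e^{\zeta t}$, with $\xi_{i-1}=\omega\xi_i$. The linearized equations are

$$(\zeta+1)\,\delta r_{ji}=\tfrac13\xi_j-b\zeta\xi_i,\qquad\zeta\xi_i=b\sum_j\beta_{ji}\big(\tfrac13\xi_j+\delta r_{ji}\big).$$

Thus the eigenvalues other than $-1$ are the roots of

$$\zeta(\zeta+1)=b\big[m(\zeta+2)-(\alpha_0+\alpha_1+\alpha_2)b\zeta\big],\qquad m=\tfrac13(\alpha_0+\alpha_1\omega+\alpha_2\bar\omega),\tag{44}$$

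and their conjugates.

### 6.1. Zero Thresholds

Let $\Gamma=0$ and $(\alpha_0,\alpha_1,\alpha_2)=(\epsilon,\epsilon,0)$, with $0<\epsilon\le c$. This network resembles the cyclic competition of May and Leonard.$^{(16)}$ Its defect $q=\epsilon\sum_jx_j^2x_{j-1}$ vanishes only at the vertices of the simplex. By Theorem 2, for almost every $\theta$ a limit would have to be a vertex.

Suppose that a positive solution has $x_1\to1$. Then $\ell_3=\epsilon S_1\to\epsilon$ and $h\to0$, so $x_3$ decays exponentially by Eq. (25). Hence $\ell_2=\epsilon S_3$ is integrable, and Eq. (25) keeps $x_2$ away from zero. This is a contradiction. *Almost every solution therefore fails to converge.* With any common threshold $\Gamma\in(0,1)$, almost every solution of the same network converges.

### 6.2. Absence of Loops

Let $0<\Gamma<1/3$ and $(\alpha_0,\alpha_1,\alpha_2)=(0,\epsilon/2,-\epsilon)$, with $\epsilon$ small. Equation (13) still holds, since its proof did not use condition 2. Suppose that a positive solution has $x\to Q$.

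If $Q$ is on the boundary, choose $i$ with $Q_{i-1}=0<Q_i$. For large $t$,

$$g_{i+1}-g_i=\tfrac12\epsilon B_ir_{i,i+1}+\epsilon B_{i+1}r_{i+1,i}.$$

One of $B_i$ and $B_{i+1}$ has a positive limit, so by Eq. (12) the right side is eventually bounded away from zero. Then $x_{i+1}/x_i\to\infty$, contrary to $Q_i>0$.

If $Q$ is interior, then $r_{ji}\to f_j(Q_j)$, and $\sum_j\beta_{ji}f_j(Q_j)^2$ must be independent of $i$. Since $m\ne0$, all $f_j(Q_j)$ are equal, and $Q$ is uniform. But $\operatorname{Re}m=\epsilon/12$, and Eq. (44) has a root $\zeta=2bm+O(\epsilon^2)$ with positive real part. By the center-stable manifold theorem, the uniform equilibrium attracts only a null set. *Thus for almost all admissible initial data there is no limit.*

### 6.3. Strong Coupling

Let $0<\Gamma<1/4$ and $(\alpha_0,\alpha_1,\alpha_2)=(\epsilon,\epsilon,0)$, with $\epsilon$ large. Put $m_0=(1+\omega)/3$, so that $\operatorname{Re}m_0=1/6$ and $|m_0|=1/3$. Equation (44) becomes

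$$\zeta^2+[1+\epsilon b(2b-m_0)]\zeta-2\epsilon bm_0=0.$$

As $\epsilon\to\infty$, one root is asymptotic to $-\epsilon b(2b-m_0)$, whose real part is negative because $b>1/12$. The other root tends to $2m_0/(2b-m_0)$. Its real part has the sign of $b/3-1/9=-\Gamma/3$.

The uniform equilibrium is therefore asymptotically stable for large $\epsilon$. *On an open set of initial data all three cells fire forever, although no two of them are reciprocally connected.* A bound on the coupling is thus required for the conclusion itself. We have not tried to find the best value of $c$.
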